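\documentclass[11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\calclayout

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{assu}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}

\begin{document}

\title[Covariance Changes without Bootstrap and Mixing]{Detecting Covariance Changes in Functional Time Series without Bootstrap and without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract} Changepoint tests for the covariance operator of a functional time series are justified by weak dependence conditions, and they are often calibrated by a block bootstrap. We show that the infinite dimension of the data can replace both. Suppose that each curve is the sum of a Gaussian innovation with unknown covariance operator and a smoother, predictable term with two moments. Then the CUSUM process of the leverage scores, computed from $n/2$ coordinates of the $n$ curves, converges to a standard Brownian bridge. The series has to be stationary, but it need not even be ergodic. The smoothness condition is sharp, and the result fails for every reduction to $o(n)$ dimensions. The test detects multiplicative changes of size $1/n$, where the Hilbert-Schmidt CUSUM test needs size $1/\sqrt{n}$.
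\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Literature overview}

Many methods for functional time series presuppose that the covariance operator is constant over time, and a number of tests for this hypothesis are available. Jaru\v{s}kov\'a \cite{jaruskova} treated independent curves. For dependent curves, Aue, Rice and S\"onmez \cite{aue} considered the eigenvalues and the trace. The whole operator is tested by Stoehr, Aston and Kirch \cite{stoehr}, Dette and Kokot \cite{dettekokot}, Jiao, Frostig and Ombao \cite{jiao} and Horv\'ath, Rice and Zhao \cite{horvath}. Our starting point is the article of Sharipov and Wendler \cite{sw}. They take the Hilbert-Schmidt norm of the CUSUM process of the empirical covariance operator and calibrate it by a block bootstrap, assuming more than eight moments and polynomial rates of near epoch dependence and absolute regularity.

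The time series tests have a common basis, namely a functional central limit theorem for the tensor squares of the observations. Its long run covariance must be estimated, resampled, or cancelled by self-normalization as in Dette, Kokot and Volgushev \cite{dkv}. Each of these devices needs a condition on the decay of the dependence. The same is true of the recent covariance weighted tests for the mean by Kirch, Rano\v{s}ov\'a and Wendler \cite{kirch} and Zhao and Feng \cite{zhao}.

For vectors of fixed dimension, there is a classical test based on cumulative sums of squared Mahalanobis distances, see Incl\'an and Tiao \cite{inclan} and Galeano and Pe\~na \cite{galeano}. It is meant for independent data or for the residuals of a fitted model. Covariance changes of independent vectors whose dimension is proportional to the sample size were studied by Ryan and Killick \cite{ryan} and D\"ornemann and Dette \cite{doernemann}. In this regime, the null limit of the classical statistic for independent Gaussian vectors with known mean is contained in a theorem of Donati-Martin and Rouault \cite{dmr}. It is also well known that the singularity of Gaussian measures in infinite dimensions can help the statistician, see Delaigle and Hall \cite{delaigle} and Santoro, Waghmare and Panaretos \cite{santoro}. The most familiar case is the quadratic variation, which sees the volatility and ignores the drift. Kokoszka et al. \cite{kokoszka} have based changepoint tests for functional data on it, but this requires curves of diffusion type.

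The simulation study in \cite{sw} suggests the question of this paper. There, the curves are multiplied by a factor after the changepoint, and the serial dependence enters through an integral operator. So the change affects all directions of the Hilbert space, while the dependence is essentially confined to a few. Can a test separate the two, knowing neither the covariance operator nor the dependence, so that there is nothing left to bootstrap? We show that the classical statistic does so if it is computed in a dimension proportional to the sample size. Its limit is then a standard Brownian bridge without any mixing condition, even if the empirical covariance operator satisfies no central limit theorem. To our knowledge, no result of this kind was available. We also determine exactly how much smoothness and how many dimensions it takes. The price is a structural assumption, Gaussian innovations, which the tests above do not need.

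The remainder of this section introduces coordinates, the model and the statistic. Section \ref{sec2} contains the main results and Section \ref{sec3} gives examples, among them the models of \cite{sw}. All theorems are proved in Section \ref{sec4}.

\subsection{Gaussian measures and coordinates}

Let $H$ be a separable Hilbert space of infinite dimension and let $W$ be a centered Gaussian element of $H$ with injective covariance operator $\Gamma$. Its Cameron-Martin space is $H_\Gamma:=\Gamma^{1/2}H$, with norm $\|x\|_\Gamma:=\|\Gamma^{-1/2}x\|_H$. For Brownian motion, it consists of the absolutely continuous $x$ with $x(0)=0$ and $\|x\|_\Gamma^2=\int x'(t)^2dt<\infty$. We refer to Bogachev \cite{bogachev} for standard facts on Gaussian measures.

The statistician fixes a sequence of linear functionals $\ell_1,\ell_2,\ldots$, which need not be adapted to $\Gamma$. We allow two choices:
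\begin{itemize}
\item $\ell_j(x)=\langle x,f_j\rangle_H$ with linearly independent $f_1,f_2,\ldots\in H$,
\item $\ell_j(x)=x(t_j)$, if $H=L^2[0,1]$, all curves are continuous and all vectors $(W(t_1),\ldots,W(t_j))$ are nondegenerate.
\end{itemize}
The Gram-Schmidt procedure gives $e_j\in\operatorname{span}(\ell_1,\ldots,\ell_j)$ such that $e_1(W),e_2(W),\ldots$ are independent and standard normal. These functionals are unknown and serve only for the analysis. The elements $\psi_j:=\E[e_j(W)W]$ are orthonormal in $H_\Gamma$, and
\begin{equation}\label{bessel}
e_j(x)=\langle x,\psi_j\rangle_\Gamma,\qquad \sum_{j=1}^\infty e_j(x)^2\leq\|x\|_\Gamma^2\qquad\text{for }x\in H_\Gamma.
\end{equation}

\subsection{Dependence conditions}

Under the hypothesis, we observe $X_i=\mu+\varepsilon_i$, $i=1,\ldots,n$, with an unknown $\mu\in H$.

\begin{assu}\label{assumodel} We have $\varepsilon_i=U_i+W_i$ for a strictly stationary sequence $(U_i,W_i)_{i\in\Z}$ such that
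\begin{enumerate}
\item $W_i$ is distributed as $W$ and independent of $(U_l,W_{l-1})_{l\leq i}$,
\item $U_0\in H_\Gamma$ almost surely and $\E\|U_0\|_\Gamma^2<\infty$.
\end{enumerate}
\end{assu}

The term $U_i$ carries all of the serial dependence. It may be a nonlinear function of the infinite past, and it may contain further randomness which is not Gaussian. We do not assume that the dependence decays.

\subsection{Leverage scores}

Choose a dimension $D=D_n<n$ and set $\gamma_n:=D/n$. Let $x_i:=(\ell_1(X_i),\ldots,\ell_D(X_i))^T$, and let $\bar x$ and $\hat V_n:=\frac1n\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T$ be the empirical mean and covariance. The matrix $\hat V_n$ is almost surely invertible. The leverage scores
\begin{equation*}
h_i:=\frac1n(x_i-\bar x)^T\hat V_n^{-1}(x_i-\bar x)
\end{equation*}
have average $\gamma_n$, and we define
\begin{equation*}
Z_n(t):=\frac{1}{\sqrt{2\gamma_n(1-\gamma_n)}}\sum_{i=1}^{[nt]}(\gamma_n-h_i),\qquad T_n:=\sup_{t\in[0,1]}|Z_n(t)|.
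\end{equation*}
Up to a factor, $Z_n$ arises from the CUSUM process of the empirical covariance by multiplying with $\hat V_n^{-1}$ and taking the trace. Note that the factor in front of the sum is not estimated from the data.

\section{Main results}\label{sec2}

\subsection{Limit theorems}

Let $B$ be a standard Brownian bridge and let $\Rightarrow$ denote weak convergence in the Skorokhod space on $[0,1]$.

\begin{theo}\label{null} Let Assumption \ref{assumodel} hold and let $0<\liminf\gamma_n\leq\limsup\gamma_n<1$. Then under the hypothesis
\begin{equation*}
Z_n\Rightarrow B.
\end{equation*}
\end{theo}

So the critical values for $T_n$ are those of the Kolmogorov distribution, for example $1.358$ at the level 5\%.

The idea behind the theorem is the following. Each $h_i$ involves about $n$ Gaussian coordinates and has fluctuations of order $n^{-1/2}$. The smooth term changes it by an amount of order $1/n$ only. Hence the serial dependence enters $Z_n$ on the scale of the law of large numbers. By the ergodic theorem, its contribution to the partial sums is asymptotically linear in $t$, and the centering removes it. The difficulty is that $\hat V_n^{-1}$ depends on the whole sample and is not a consistent estimator. We overcome it by conditioning on the innovations up to their signs.

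The next theorem shows that neither the smoothness nor the dimension can be lowered. In particular, a dimension reduction in the usual sense destroys the result.

\begin{theo}\label{sharp} Fix $\Gamma$, the functionals $\ell_j$, numbers $s_j\geq0$ which are not all zero, and dimensions $D_n\to\infty$ with $\limsup\gamma_n<1$. Consider the class of time series satisfying Assumption \ref{assumodel}, with condition (2) replaced by $\E e_j(U_0)^2\leq s_j$ for all $j$. The convergence $Z_n\Rightarrow B$ holds for every series in this class if and only if
\begin{equation*}
\sum_{j=1}^\infty s_j<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{D_n}{n}>0.
\end{equation*}
Otherwise, the class contains an absolutely regular series with finite moments of all orders for which $T_n$ is not stochastically bounded.
\end{theo}

\subsection{Behavior under a change}

Let $k^\star=[n\tau]$ with $\tau\in(0,1)$ and let
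\begin{equation}\label{change}
X_i=\begin{cases}\mu+\varepsilon_i&\text{for }i\leq k^\star,\\ \mu+(1+d_n\phi)\,\varepsilon_i&\text{for }i>k^\star,\end{cases}
\end{equation}
where $(d_n)$ is bounded and $d_n\geq-1/2$. The shape $\phi$ of the change is subject to the following condition.

\begin{assu}\label{assuchange} One of the following holds:
\begin{enumerate}
\item The change is uniform, that is $\phi=1$. We then set $\bar\phi:=1$.
\item The $\ell_j$ are point evaluations, $\phi$ is a continuous function, multiplication by $\phi$ is a bounded operator on $H_\Gamma$, and $\frac1j\sum_{l=1}^j\phi(t_l)\to\bar\phi$.
\end{enumerate}
\end{assu}

\begin{theo}\label{power} Let Assumptions \ref{assumodel} and \ref{assuchange} hold and let $\gamma_n\to\gamma\in(0,1)$. If $nd_n\to\delta\in\mathbb R$, then
\begin{equation*}
Z_n\Rightarrow\Big(B(t)+\delta\bar\phi\sqrt{2\gamma(1-\gamma)}\,\big(\min\{t,\tau\}-t\tau\big)\Big)_{t\in[0,1]}.
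\end{equation*}
If $\phi=1$ and $n|d_n|\to\infty$, then $T_n\to\infty$ in probability.
\end{theo}

The drift is largest for $\gamma=1/2$, so $D=[n/2]$ is the asymptotically best choice for all series and all such changes. For comparison, the change (\ref{change}) alters the Hilbert-Schmidt CUSUM statistic of \cite{sw} and its bootstrap version by $O_P(\sqrt n|d_n|)$. That test is therefore asymptotically blind to $d_n=o(n^{-1/2})$.

To locate the change, it is convenient to standardize with an initial part of the sample. Fix $\tau_0\in(0,\tau)$, set $m:=[n\tau_0]$ and use $D=[m/2]$ coordinates. Let $\bar x_m$ be the mean of $x_1,\ldots,x_m$, let $S:=\sum_{i=1}^m(x_i-\bar x_m)(x_i-\bar x_m)^T$ and
\begin{equation*}
q_i:=(x_i-\bar x_m)^TS^{-1}(x_i-\bar x_m),\qquad i=m+1,\ldots,n.
\end{equation*}
Let $\bar q$ be the mean of these scores and let $\hat k$ maximize $|\sum_{i=m+1}^k(q_i-\bar q)|$.

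\begin{theo}\label{location} Let Assumption \ref{assumodel} hold, let $\phi=1$ and $n|d_n|\to\infty$. Then
\begin{equation*}
\hat k-k^\star=O_P\Big(\frac{1}{nd_n^2}\Big).
\end{equation*}
In particular, $\Pb(\hat k=k^\star)\to1$ if $\sqrt n|d_n|\to\infty$.
\end{theo}

So a uniform change which is large compared with $n^{-1/2}$ can be dated without error. If $\Gamma$ were known, the complete curves would reveal arbitrarily small changes, by the Feldman-H\'ajek theorem. We add a simple lower bound, which shows that the rates above cannot be improved when $\Gamma$ is unknown. Write $\E_{\Gamma,k}$ for the expectation in (\ref{change}) with $\mu=0$, $U_i=0$, $\phi=1$, $d_n=d$ and changepoint $k$, so that $k=n$ is the hypothesis.

\begin{theo}\label{lower} For all $d\geq-1/2$, all $1\leq k<k'\leq n$ and every test $\varphi:H^n\to[0,1]$,
\begin{equation*}
\inf_{\Gamma\text{ injective}}\big(\E_{\Gamma,k}\varphi-\E_{\Gamma,k'}\varphi\big)\leq|d|\sqrt{n(k'-k)}.
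\end{equation*}
\end{theo}

The test is not an omnibus test. A change in the law of the $U_i$ alone leaves $T_n$ stochastically bounded as long as $\sup_i\E\|U_i\|_\Gamma^2<\infty$. This follows from Lemmas \ref{lemProj} and \ref{lemMax}, which do not use the stationarity of the $U_i$. For such changes, a method like the one in \cite{sw} is still needed. Let us also stress that Assumption \ref{assumodel} excludes a random volatility of the innovations, and that we do not claim a speed of convergence in Theorem \ref{null}.

\section{Examples}\label{sec3}

\subsection{Time series covered by the assumption}

Any stationary causal solution of
\begin{equation*}
\varepsilon_i=\Psi(\zeta_i,\varepsilon_{i-1},\varepsilon_{i-2},\ldots)+W_i
\end{equation*}
is covered, if the $W_i$ are independent copies of $W$, the sequence $(\zeta_i)$ is stationary and independent of them, and the first summand has a finite second moment in $H_\Gamma$. The simplest case is $\varepsilon_i=\zeta_i\psi+W_i$ with $\psi\in H_\Gamma$ and a real, square integrable $\zeta_i$. Here $(\zeta_i)$ may have arbitrarily long memory or an infinite fourth moment, so that the long run covariance operator of $\varepsilon_i\otimes\varepsilon_i$ need not exist.

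Next, let $(\varepsilon_i)$ be any centered stationary Gaussian series with injective marginal covariance operator $V$. It is covered as soon as its first coefficient of absolute regularity satisfies $\beta_1<1$. Indeed, take $U_i:=\E[\varepsilon_i\,|\,\varepsilon_l,\,l<i]$ and $W_i:=\varepsilon_i-U_i$. The joint law of the past and $\varepsilon_0$ is not singular to the product of its marginals. By the Feldman-H\'ajek theorem, the two are equivalent. So $N(U_0,\Gamma)$ is almost surely equivalent to $N(0,V)$, and by symmetry the same holds for $N(-U_0,\Gamma)$. Hence $\Gamma$ is injective, and $U_0\in H_\Gamma$ by the Cameron-Martin theorem. Fernique's theorem gives the second moment.

\subsection{Brownian innovations}

In Section 3.2 of \cite{sw}, the $W_i$ are Brownian motions, and either $U_i=0$ or $U_i(t)=\int\min\{s,t\}\varepsilon_{i-1}(s)ds$. In the second case $U_i=\Gamma\varepsilon_{i-1}$, so $\|U_i\|_\Gamma\leq\|\varepsilon_{i-1}\|_H$ and Assumption \ref{assumodel} holds. After the change, the curves are multiplied by $1+d_1+d_2(1+\sin(2\pi t))$.

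Multiplication by a continuously differentiable function is bounded on $H_\Gamma$. So we can take distinct, equidistributed points $t_j\in(0,1]$ and $D=[n/2]$. For $d_1=\delta_1/n$ and $d_2=\delta_2/n$, Theorem \ref{power} gives the limit
\begin{equation*}
B(t)+\frac{\delta_1+\delta_2}{\sqrt2}\big(\min\{t,\tau\}-t\tau\big).
\end{equation*}
For $\tau=1/2$ and $\delta_1+\delta_2=10$, the value at $t=1/2$ alone exceeds $1.358$ with probability $0.79$. At $n=100$, this corresponds to a change of size $0.1$. In Tables 3 and 4 of \cite{sw}, the rejection frequencies at the 5\% level for the four times larger change $d_1=0.4$, $d_2=0$ lie between $0.40$ and $0.53$. Our figure is an asymptotic value; we have not carried out a simulation study.

\section{Proofs}\label{sec4}

\subsection{Auxiliary Results}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norm. The orthogonal projection on the column space of a matrix $Y$ is $\pr(Y)$, its smallest singular value is $s_{\min}(Y)$, and $\one:=(1,\ldots,1)^T$. The constants $c,C>0$ may change from line to line.

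Let $G$ and $U$ be the $n\times D$ matrices with entries $g_{ij}:=e_j(W_i)$ and $u_{ij}:=e_j(U_i)$, and denote their rows by $g_i$ and $u_i$. The entries of $G$ are independent and standard normal. Condition (2) of Assumption \ref{assumodel} will be used only through
\begin{equation}\label{summable}
\sum_{j=1}^\infty\E u_{0j}^2<\infty,
\end{equation}
which follows from (\ref{bessel}). Define
\begin{equation*}
A_t:=\frac{[nt]}{n}I-\diag\big(1_{\{i\leq nt\}}\big)_{i\leq n},
\end{equation*}
so that $\tr A_t=0$ and $\|A_t\|\leq1$. The numbers $h_i+1/n$ are the diagonal entries of the projection $\hat P$ on the span of $\one$ and the columns of the data matrix. Therefore
\begin{equation}\label{traceform}
\sqrt{2\gamma_n(1-\gamma_n)}\,Z_n(t)=\tr(A_t\hat P).
\end{equation}
This span is not affected by $\mu$ or by passing from the $\ell_j$ to the $e_j$. So $\hat P=\pr(\one,G+U)$ under the hypothesis.

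Throughout this subsection, $\gamma_n\to\gamma\in(0,1)$. We use four known results.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt D+x$ of $\sqrt n$ (\cite{davidson}, Theorem II.13).
\item[(F2)] Let $O_1,O_2$ be independent and Haar distributed on $SO(n)$ and $SO(D)$. If $f$ is $L$-Lipschitz for the Hilbert-Schmidt norm, then $\Pb(|f(O_1,O_2)-\E f|>x)\leq2\exp(-cDx^2/L^2)$ for $D\geq3$ (\cite{meckes}, Theorem 5.17).
\item[(F3)] The strictly lower triangular part of an $n\times n$ matrix $A$ has operator norm at most $C\|A\|\log n$ (\cite{kwapien}).
\item[(F4)] If $O$ is Haar distributed on $O(n)$, then $\sum_{i\leq nt,\,j\leq ns}(O_{ij}^2-1/n)$ converges weakly in the Skorokhod space on $[0,1]^2$ to a continuous centered Gaussian process with covariance $2(\min\{t,t'\}-tt')(\min\{s,s'\}-ss')$ (\cite{dmr}, Theorem 1.1).
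\end{itemize}
We apply (F2) by replacing $G$ with $O_1GO_2$, which has the same law, and conditioning on $G$. From (F4) we get
\begin{equation}\label{iidlimit}
\big(\tr(A_t\pr(G))\big)_{t\in[0,1]}\Rightarrow\sqrt{2\gamma(1-\gamma)}\,B.
\end{equation}

The first lemma is deterministic. Estimates of this type are standard in the perturbation theory of projections, see \cite{stewart}.

\begin{lem}\label{lemProj} Let $Y$ and $Y+R$ be $n\times D$ matrices of rank $D$. Set $P:=\pr(Y)$, $Q:=I-P$, $N:=Y(Y^TY)^{-1}$, $P':=\pr(Y+R)$ and $Q':=I-P'$.
\begin{enumerate}
\item $\|P'-P\|_1\leq2\|RN^T\|_1$, and the same holds for the operator norm.
\item $\|P'-P-QRN^T-NR^TQ\|_1\leq4\|RN^T\|_2^2$.
\item If $R=QR$ and $K:=RN^T$, then there are $\Omega_1,\Omega_2,\Omega_3$ of operator norm at most one with
\begin{equation*}
P'-P=K+K^T+K\Omega_1K^T-K^T\Omega_2K-K\Omega_3K-K^T\Omega_3^TK^T.
\end{equation*}
Moreover, $|Qv-Kv|\leq(1+\|K\|)|Q'v|$ for all $v$.
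\end{enumerate}
\end{lem}

\begin{proof} From $P=YN^T$ and $Q'(Y+R)=0$ we obtain $Q'P=-Q'RN^T$. As $P$ and $P'$ have the same rank, $QP'$ and $Q'P$ have the same singular values. So (1) follows from $P'-P=QP'-PQ'$.

For (2), we write
\begin{equation*}
P'-P=QP'Q-PQ'P+QP'P+(QP'P)^T
\end{equation*}
and $QP'P=-QQ'P=QRN^T-QP'RN^T$. Each of $QP'Q$, $PQ'P$ and $QP'RN^T$ has trace norm at most $\|RN^T\|_2^2$.

In (3), we have $K=QKP$ and $Y+R=(P+K)Y$. Thus $P'=(P+K)\Omega_1(P+K)^T$ with $\Omega_1:=(I+K^TK)^{-1}$. Put $\Omega_2:=(I+KK^T)^{-1}$ and $\Omega_3:=K^T\Omega_2$. The expansion then follows from $\Omega_1=I-K^T\Omega_2K$. Finally, $(Q-K)(Y+R)=0$, so $(Q-K)v=(Q-K)Q'v$.
\end{proof}

From now on, $\Pi$ is a deterministic diagonal $n\times n$ matrix with entries in $\{0,1\}$, and $M$ is a deterministic $D\times D$ matrix with $I+M$ invertible. We let $P,Q,N$ belong to
\begin{equation*}
Y:=G+\Pi GM
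\end{equation*}
as in Lemma \ref{lemProj}, and $P_G,Q_G,N_G$ to $G$. By (F1), $\|G\|=O_P(\sqrt n)$ and $\|N_G\|=1/s_{\min}(G)=O_P(n^{-1/2})$. If $\|M\|=O(1/n)$, then $\|Y-G\|=O_P(n^{-1/2})$ and consequently
\begin{equation}\label{close}
\|Q-Q_G\|+\sqrt n\,\|N-N_G\|=O_P(1/n).
\end{equation}

\begin{lem}\label{lemDrift} Let $\kappa_n:=D(n-D)/((n-1)(n+2))$. Uniformly in $\Pi$ and $M$,
\begin{equation*}
\sup_t\Big|\tr\big(A_t(P-P_G)\big)-2\kappa_n\frac{\tr M}{D}\tr(A_t\Pi)\Big|=O_P\Big(\|M\|_2^2+\|M\|_2\sqrt{\frac{\log n}{n}}\Big).
\end{equation*}
\end{lem}

\begin{proof} Let $(a,b)$ be a uniformly distributed orthonormal pair in $\mathbb R^n$ and let $A$ be symmetric with trace zero. Then
\begin{equation*}
\E(a^TAb)^2=\frac{\E|Aa|^2-\E(a^TAa)^2}{n-1}=\frac{\tr A^2}{n-1}\Big(\frac1n-\frac{2}{n(n+2)}\Big)=\frac{\tr A^2}{(n-1)(n+2)}.
\end{equation*}
We polarize, note that $a^Tb=0$, and sum over orthonormal bases of the ranges of $P_G$ and $Q_G$. This gives
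\begin{equation}\label{haar}
\E\tr(A_tQ_G\Pi P_G)=\kappa_n\tr(A_t\Pi).
\end{equation}

By Lemma \ref{lemProj}(2), we have uniformly in $t$
\begin{equation*}
\tr\big(A_t(P-P_G)\big)=2\tr(A_tQ_G\Pi GMN_G^T)+O_P(\|M\|_2^2).
\end{equation*}
When $G$ is replaced with $O_1GO_2$, the trace on the right becomes
\begin{equation*}
\tr\big((O_1^TA_tO_1)\,Q_G\,(O_1^T\Pi O_1)\,G\,(O_2MO_2^T)\,N_G^T\big).
\end{equation*}
This function of $(O_1,O_2)$ has Lipschitz constant at most $C\|G\|\|N_G\|\|M\|_2$. Since $\E[O_2MO_2^T]=(\tr M/D)I$ and $GN_G^T=P_G$, its mean given $G$ is $\kappa_n(\tr M/D)\tr(A_t\Pi)$ by (\ref{haar}). Now apply (F2) and a union bound over the $n+1$ values of $[nt]$.
\end{proof}

To treat the dependent term, write $g_i=\sigma_i\bar g_i$ with $\sigma_i:=\operatorname{sign}(g_{i1})$, and let $\mathcal F_i$ be generated by
\begin{equation*}
\bar g_1,\ldots,\bar g_n,\qquad\sigma_1,\ldots,\sigma_i,\qquad U_1,\ldots,U_{i+1}.
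\end{equation*}
By Assumption \ref{assumodel}(1), the rows $g_i,\ldots,g_n$ are independent of each other and of $(U_l,W_{l-1})_{l\leq i}$. Hence $\sigma_i$ is a fair sign which is independent of $\mathcal F_{i-1}$, while $u_i$ is $\mathcal F_{i-1}$-measurable. For any $\mathcal F_{i-1}$-measurable real $\xi_i$, stopping and Doob's inequality yield
\begin{equation}\label{mart}
\Pb\Big(\max_k\Big|\sum_{i\leq k}\sigma_i\xi_i\Big|>x\Big)\leq\frac{y^2}{x^2}+\Pb\Big(\sum_{i\leq n}\xi_i^2>y^2\Big).
\end{equation}
We call $\sum\xi_i^2$ the quadratic variation. The $i$th row of $Y$ is a linear function of $g_i$. So with $\Sigma:=\diag(\sigma_i)$ we have
\begin{equation}\label{signs}
Q=\Sigma\bar Q\Sigma,\qquad N=\Sigma\bar N,
\end{equation}
where $\bar Q$ and $\bar N$ are $\mathcal F_0$-measurable. Note that $\Sigma$ commutes with $A_t$.

\begin{lem}\label{lemMax} Let $\|M\|=O(1/n)$ and let $R$ be a random $n\times D$ matrix whose $i$th row $R_i$ is $\mathcal F_{i-1}$-measurable. There is an absolute constant $C$ such that for all $x,y>0$
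\begin{equation*}
\Pb\Big(\sup_t\big|\tr(A_tQRN^T)\big|>x\Big)\leq\frac{Cy^2}{x^2}+\Pb\big(\|N\|\|R\|_2>y\big)+o(1).
\end{equation*}
\end{lem}

\begin{proof} Let $J\subset\{1,\ldots,n\}$ be a nonempty interval. By exchangeability, $\E(Q_G)_{li}^2\leq1/(n-1)$ for $l\neq i$. So $(\sum_{l\in J\setminus\{i\}}(Q_G)_{li}^2)^{1/2}$ has mean at most $(|J|/(n-1))^{1/2}$, and it is a $2$-Lipschitz function of $O_1$. By (F2), its deviations from the mean are $O_P(\sqrt{\log n/n})$, uniformly in $i$ and $J$. Together with (\ref{close}), this shows that the $\mathcal F_0$-measurable event
\begin{equation*}
\sum_{l\in J\setminus\{i\}}Q_{li}^2\leq9\Big(\frac{|J|}{n}\Big)^{3/4}\qquad\text{for all }i\text{ and }J
\end{equation*}
has probability tending to one. We set $R=0$ outside this event, and we set $R_i=0$ as soon as $\|N\|^2\sum_{l\leq i}|R_l|^2>y^2$. This keeps the measurability and accounts for the last two terms of the bound. So we may assume $\|N\|\|R\|_2\leq y$.

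It suffices to bound the maximal partial sum of the diagonal entries
\begin{equation*}
(QRN^T)_{ll}=\sum_{i=1}^n\sigma_i\bar Q_{li}\langle R_i,\bar N_l\rangle,
\end{equation*}
where $\bar N_l$ is the $l$th row of $\bar N$. The terms with $i=l$ form a martingale with quadratic variation at most $y^2$, so (\ref{mart}) applies to them. The sum of the other terms over $l\in J$ equals
\begin{equation*}
\sum_{i=1}^n\sigma_i\Big\langle R_i,\sum_{l\in J\setminus\{i\}}\bar Q_{li}\bar N_l\Big\rangle.
\end{equation*}
Its quadratic variation is at most $9y^2(|J|/n)^{3/4}$. By Burkholder's inequality, its fourth moment is at most $Cy^4(|J|/n)^{3/2}$. The maximum over the at most $2^v$ dyadic intervals of generation $v$ thus has $L_4$-norm at most $Cy2^{-v/8}$. Every initial segment is a disjoint union of at most one interval from each generation. Summing over $v$ bounds the $L_4$-norm of the maximal partial sum by $Cy$, and the lemma follows.
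\end{proof}

For $r\in\mathbb N$, let $U^{(r)}$ have the entries $u_{ij}1_{\{j\leq r,\,|u_{ij}|\leq r\}}$. By (\ref{summable}),
\begin{equation}\label{approx}
\|U^{(r)}\|_2\leq\|U\|_2=O_P(\sqrt n),\qquad\lim_{r\to\infty}\sup_n\frac1n\E\|U-U^{(r)}\|_2^2=0.
\end{equation}
Let $w_1,\ldots,w_r$ be the first columns of $U^{(r)}$, let $w_0:=\one$, and let $\nu_1,\ldots,\nu_r$ be the first columns of $N$. Define the vectors
\begin{equation*}
z_a:=\frac{Qw_a}{\sqrt n}\quad(0\leq a\leq r),\qquad z_{r+a}:=\sqrt n\,\nu_a\quad(1\leq a\leq r),
\end{equation*}
all of which have length $O_P(1)$. The next lemma is the place where the ergodic theorem enters.

\begin{lem}\label{lemErg} Let $\|M\|=O(1/n)$ and fix $r$. Then $|z_0|^2\to1-\gamma$, $\nu_a^Tw_b\to0$ and $\sup_t|z_a^TA_tz_b|\to0$ in probability, for all admissible indices $a,b$.
\end{lem}

\begin{proof} By (\ref{close}), we may assume $M=0$. The first claim follows from (F2). By (\ref{signs}), both $\nu_a^Tw_b$ and $\nu_a^TA_tQw_b$ are sums as in (\ref{mart}), with quadratic variation at most $r^2\|N\|^2=O_P(1/n)$. So both tend to zero for fixed $t$. Since $\tr A_t=0$, (F2) also gives $n\nu_a^TA_t\nu_b\to0$.

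For fixed $t$, it remains to consider $w_a^TFw_b/n$ with $F:=QA_tQ=\Sigma\bar F\Sigma$. The off-diagonal part of $w_a^TFw_b$ is
\begin{equation*}
\sum_{i=1}^n\sigma_i\sum_{l<i}\bar F_{il}\sigma_l\big(w_{a,i}w_{b,l}+w_{b,i}w_{a,l}\big),
\end{equation*}
and the inner sum is $\mathcal F_{i-1}$-measurable. If $F_<$ is the strictly lower triangular part of $F$, the quadratic variation is at most
\begin{equation*}
2r^2\big(|F_<w_a|^2+|F_<w_b|^2\big)\leq Cr^4n\log^2n
\end{equation*}
by (F3). So the off-diagonal part is $o_P(n)$.

For the diagonal part, (\ref{haar}) with $\Pi$ of rank one gives $\E F_{ii}=(1-\gamma_n-\kappa_n)(A_t)_{ii}$, and (F2) gives $\max_i|F_{ii}-\E F_{ii}|=o_P(1)$. Thus
\begin{equation*}
\frac{w_a^TFw_b}{n}=(1-\gamma_n-\kappa_n)\bigg(\frac{[nt]}{n}\cdot\frac1n\sum_{i=1}^nw_{a,i}w_{b,i}-\frac1n\sum_{i=1}^{[nt]}w_{a,i}w_{b,i}\bigg)+o_P(1).
\end{equation*}
The sequence $(w_{a,i}w_{b,i})_i$ is bounded and stationary, and it does not depend on $n$. By Birkhoff's theorem, both terms in the bracket converge to the same, possibly random, limit.

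We have shown that $z^TA_tz\to0$ for every $t$ and every $z=z_a\pm z_b$. Now $z^TA_tz=\frac{[nt]}{n}|z|^2-\sum_{i\leq nt}(z)_i^2$, where $|z|=O_P(1)$ and the last sum is monotone in $t$. So the convergence is uniform in $t$, and polarization completes the proof.
\end{proof}

\begin{lem}\label{lemMain} Let $\|M\|=O(1/n)$ and $Y':=(G+U)+\Pi(G+U)M$. Then
\begin{equation*}
\sup_t\big|\tr\big(A_t(\pr(\one,Y')-P)\big)\big|\to0
\end{equation*}
in probability. Moreover, the matrix $Y_c'$ obtained by centering the columns of $Y'$ satisfies $1/s_{\min}(Y_c')=O_P(n^{-1/2})$.
\end{lem}

\begin{proof} \emph{Step 1.} We claim that
\begin{equation}\label{nilpotent}
\|UN^TU\|_1=o_P(\sqrt n),\qquad|UN^T\one|=o_P(\sqrt n).
\end{equation}
With $U^{(r)}$ in place of $U$, both quantities are at most $r\sqrt n\sum_{a,b}|\nu_a^Tw_b|$, which is $o_P(\sqrt n)$ by Lemma \ref{lemErg}. The replacement changes them by at most $(2\|U\|_2+\sqrt n)\|N\|\|U-U^{(r)}\|_2$. So (\ref{nilpotent}) follows from (\ref{approx}), letting first $n\to\infty$ and then $r\to\infty$.

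\emph{Step 2.} We replace $Y'=Y+U+\Pi UM$ by $Y+QU$. Since $YN^T=P$,
\begin{equation}\label{identity}
Y'(I-N^TU)=(Y+QU)-UN^TU+\Pi UM(I-N^TU).
\end{equation}
We have $\|N^TU\|=O_P(1)$ and $\|\Pi UM\|_1\leq\|U\|_2\|M\|_2=O_P(1)$. So the last two terms in (\ref{identity}) have trace norm $o_P(\sqrt n)$. The columns of $QU$ are orthogonal to those of $Y$, hence $s_{\min}(Y+QU)\geq s_{\min}(Y)$. With probability tending to one, the left side of (\ref{identity}) therefore has smallest singular value at least $c\sqrt n$. In particular, it has the same column space as $Y'$. With Lemma \ref{lemProj}(1), we conclude that
\begin{equation}\label{step2}
\|\pr(Y')-\pr(Y+QU)\|_1=o_P(1),\qquad1/s_{\min}(Y')=O_P(n^{-1/2}).
\end{equation}

\emph{Step 3.} We add the column $\one$. Let $K:=QUN^T$, so that $\|K\|_2=O_P(1)$. With $p:=(I-\pr(Y'))\one/\sqrt n$, we have $\pr(\one,Y')=\pr(Y')+pp^T/|p|^2$. By (\ref{step2}) and Lemma \ref{lemProj}(3) with $R=QU$,
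\begin{equation*}
p=z_0+Kv+K^Tv'+o_P(1),\qquad|p|\geq\frac{|z_0|-|K\one|/\sqrt n}{1+\|K\|}-o_P(1)
\end{equation*}
for some vectors $v,v'$ of length $O_P(1)$. Hence $1/|p|=O_P(1)$, by (\ref{nilpotent}) and Lemma \ref{lemErg}. Every $y$ in the column space of $Y'$ satisfies $(\one^Ty)^2/n\leq(1-|p|^2)|y|^2$. It follows that $s_{\min}(Y_c')\geq|p|\,s_{\min}(Y')$, which proves the second statement.

\emph{Step 4.} Let $\Xi:=(z_0,K,K^T)$, a matrix with $2n+1$ columns. Steps 2 and 3 and Lemma \ref{lemProj}(3) provide a matrix $\Omega$ with $\|\Omega\|=O_P(1)$ and
\begin{equation*}
\big\|\pr(\one,Y')-P-K-K^T-\Xi\Omega\Xi^T\big\|_1=o_P(1).
\end{equation*}
So it is enough to show that
\begin{equation}\label{final}
\sup_t|\tr(A_tK)|\to0,\qquad\sup_t\|\Xi^TA_t\Xi\|_1\to0
\end{equation}
in probability. Define $K^{(r)}$ and $\Xi^{(r)}$ with $U^{(r)}$ in place of $U$. Then $K^{(r)}=\sum_{a=1}^rz_az_{r+a}^T$, and $\Xi^{(r)}=(z_0,\ldots,z_{2r})\Theta$ with $\|\Theta\|=O_P(1)$. By Lemma \ref{lemErg}, (\ref{final}) holds for $K^{(r)}$ and $\Xi^{(r)}$.

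By (\ref{approx}), $\|N\|\|U-U^{(r)}\|_2$ tends to zero in probability if first $n\to\infty$ and then $r\to\infty$. By Lemma \ref{lemMax} with $R=U-U^{(r)}$, the same is true of $\sup_t|\tr(A_t(K-K^{(r)}))|$. Finally,
\begin{equation*}
\big\|\Xi^TA_t\Xi-\Xi^{(r)T}A_t\Xi^{(r)}\big\|_1\leq C\big(1+\|N\|\|U\|_2\big)\|N\|\|U-U^{(r)}\|_2.
\end{equation*}
This proves (\ref{final}).
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{null}] By passing to subsequences, we may assume that $\gamma_n\to\gamma\in(0,1)$. The statement follows from (\ref{traceform}), Lemma \ref{lemMain} with $M=0$, and (\ref{iidlimit}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}] The two conditions are sufficient, because the proof of Theorem \ref{null} used only (\ref{summable}). For the converse, we use the idea that the ergodic theorem has no general rate, see Krengel \cite{krengel}. Let $b_n\to\infty$ along a subsequence. We first construct a stationary, absolutely regular sequence $\zeta_i\in\{0,1\}$ such that along a further subsequence
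\begin{equation}\label{slow}
b_n\Delta_n\to\infty\ \text{ in probability},\qquad\text{where }\Delta_n:=\max_{k\leq n}\frac1n\Big|\sum_{i=1}^k(\zeta_i-\bar\zeta_n)\Big|.
\end{equation}

Choose $n_v\geq4^v$ from the subsequence, such that $b_{n_v}\geq4^v$ and the numbers $L_v:=\lceil2^{-v}n_v\rceil$ increase. Consider a stationary renewal process whose cycles have length $L_v$ with probability $v/n_v$, $v\geq1$, and length one otherwise. The mean length is finite. On each cycle, let $\zeta_i$ be constant and given by an independent fair coin. Then $(\zeta_i)$ is a function of an irreducible, aperiodic, positive recurrent Markov chain. So it is absolutely regular, and $\bar\zeta_n\to1/2$. With probability tending to one, the first $[cn_v]$ cycles after time zero end before time $n_v$, and one of them has length $L_v$. Thus $\Pb(\Delta_{n_v}\geq2^{-v}/5)\to1$, which gives (\ref{slow}).

Let $\Pi:=\diag(\zeta_1,\ldots,\zeta_n)$, so that $\sup_t|\tr(A_t\Pi)|=n\Delta_n$. Let the $\eta_{ij}$ be standard normal. We take the $\eta_{ij}$, the $W_i$ and the sequence $(\zeta_i)$ to be independent. The series below are then absolutely regular and have moments of all orders.

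\emph{Case 1: $\gamma_n\to0$ along a subsequence.} Choose $j$ with $s_j>0$. For $s\in\{0,s_j\}$, set $U_i:=\sqrt s\,\zeta_i\eta_{ij}\psi_j$. Let $y$ be the $j$th column of $G+U$, and let $P_-$ project on the span of $\one$ and the other columns. This projection has rank $D$, is independent of $y$ and does not depend on $s$. Hence $\E|P_-y|^2\leq(1+s)D$, while $|y|^2/n\to1+s/2$. We have $\hat P=P_-+\pr(y-P_-y)$, and by Lemma \ref{lemProj}(1)
\begin{equation*}
\|\pr(y-P_-y)-\pr(y)\|_1\leq2|P_-y|/|y|=O_P(\sqrt{\gamma_n}).
\end{equation*}
Given $(\zeta_i)$, the $y_i^2$ are independent with means $1+s\zeta_i$. So Kolmogorov's inequality gives $\sup_t|y^TA_ty-s\tr(A_t\Pi)|=O_P(\sqrt n)$. Altogether, uniformly in $t$,
\begin{equation*}
\tr(A_t\hat P)=\tr(A_tP_-)+\frac{s\tr(A_t\Pi)}{|y|^2}+O_P(\sqrt{\gamma_n}).
\end{equation*}
The processes $Z_n$ for $s=s_j$ and $s=0$ thus have supremum distance at least $c\Delta_n/\sqrt{\gamma_n}-O_P(1)$. By (\ref{slow}) with $b_n=\gamma_n^{-1/2}$, they cannot both be stochastically bounded.

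\emph{Case 2: $\sum s_j=\infty$, and $\gamma_n\to\gamma\in(0,1)$ along a subsequence.} We may assume $s_j\leq1$. The numbers $s_j':=s_j/(1+s_1+\ldots+s_j)$ satisfy $\sum s_j'=\infty$ and $\sum(s_j')^2<\infty$, by the Abel-Dini theorem. Set
\begin{equation*}
U_i:=\zeta_i\sum_{j=1}^\infty\sqrt{s_j'}\,\eta_{ij}\psi_j.
\end{equation*}
The series converges by the contraction principle, because $\sum_je_j(W)\psi_j$ converges as a martingale closed by $W$. Given $(\zeta_i)$, the matrix $G+U$ has the law of $G+\Pi GM$ with $M:=\diag((1+s_j')^{1/2}-1)_{j\leq D}$. Here $\|M\|_2$ is bounded and $\tr M\to\infty$. The column $\one$ changes the trace in (\ref{traceform}) by at most one. So Lemma \ref{lemDrift} and (\ref{iidlimit}) give $T_n\geq c\Delta_n\tr M-O_P(1)$, and we apply (\ref{slow}) with $b_n=\tr M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}] Write $e(x):=(e_1(x),\ldots,e_D(x))$. There is a matrix $M_\phi$ with $e(\phi x)=e(x)M_\phi$ for all $x$. It is the identity for a uniform change, and similar to $\diag(\phi(t_j))_{j\leq D}$ otherwise. So $\tr M_\phi/D\to\bar\phi$. For $x=\sum_{j\leq D}v_j\psi_j$, we get from (\ref{bessel}) that $|vM_\phi|\leq\|\phi x\|_\Gamma\leq C|v|$. Hence $M:=d_nM_\phi$ satisfies $\|M\|\leq C|d_n|$. With $\Pi:=\diag(1_{\{i>k^\star\}})$, we have $\hat P=\pr(\one,Y')$ for the matrix $Y'$ of Lemma \ref{lemMain}.

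Let $nd_n\to\delta$. Then $\|M\|_2=O(n^{-1/2})$, so Lemmas \ref{lemMain} and \ref{lemDrift} give uniformly in $t$
\begin{equation*}
\tr(A_t\hat P)=\tr(A_tP_G)+2\kappa_n\,nd_n\,\frac{\tr M_\phi}{D}\,\frac{\tr(A_t\Pi)}{n}+o_P(1).
\end{equation*}
We have $\kappa_n\to\gamma(1-\gamma)$, and $\tr(A_t\Pi)/n\to\min\{t,\tau\}-t\tau$ uniformly. The first statement follows from (\ref{traceform}) and (\ref{iidlimit}).

Now let $\phi=1$ and $n|d_n|\to\infty$. Then $Y=(I+d_n\Pi)G$ and $Y'=Y+R$ with $R:=(I+d_n\Pi)U$, and we still have $\|N\|\|R\|_2=O_P(1)$. By (\ref{signs}), $\tr(A_\tau QRN^T)$ is a sum as in (\ref{mart}) with quadratic variation at most $\|N\|^2\|R\|_2^2$. So Lemma \ref{lemProj}(2) yields $\tr(A_\tau\hat P)=\tr(A_\tau P)+O_P(1)$. Furthermore,
\begin{equation*}
\tr(A_\tau P)=\tr\Big(G^T\Pi G\big(G^T\Pi G+(1+d_n)^{-2}G^T(I-\Pi)G\big)^{-1}\Big)-\Big(1-\frac{k^\star}{n}\Big)D
\end{equation*}
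is nondecreasing in $d_n$. By Lemma \ref{lemDrift}, its values at $\pm\delta/n$ are
\begin{equation*}
\tr(A_\tau P_G)\pm2\gamma(1-\gamma)\tau(1-\tau)\delta+o_P(1).
\end{equation*}
As $\delta>0$ is arbitrary, $|Z_n(\tau)|\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{location}] The scores $q_i$ do not change if we use the coordinates $e_j$ and set $\mu=0$. We treat $g_i$ and $u_i$ as column vectors. Lemma \ref{lemMain} for the first $m$ curves gives $\|S^{-1}\|=O_P(1/n)$, and $1/\tr S^{-1}\leq\tr S/D^2=O_P(1)$. So it is enough to argue on the event that $\|S^{-1}\|\leq L/n$ and $\tr S^{-1}\geq1/L$, for a fixed $L$. This event is determined at time $m$.

Let $c_i:=1+d_n1_{\{i>k^\star\}}$ and $v_i:=c_iu_i-\bar x_m$, and note that $\E|\bar x_m|^2+\E|v_i|^2\leq C$. For $i>m$,
\begin{equation*}
q_i=c_i^2\tr S^{-1}+\xi_i+v_i^TS^{-1}v_i,\qquad\xi_i:=c_i^2\big(g_i^TS^{-1}g_i-\tr S^{-1}\big)+2c_ig_i^TS^{-1}v_i.
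\end{equation*}
The first summand has a jump of size $\theta$ at $k^\star$, where $|\theta|\geq|d_n|/L$. By Assumption \ref{assumodel}(1), the $\xi_i$, multiplied by the indicator of our event, are martingale differences with variance at most $CL^2/n$.

Consider the intervals $J$ of the form $(k,k^\star]$ or $(k^\star,k]$ with $m\leq k\leq n$ and $|J|\geq\rho/(nd_n^2)$. Doob's inequality, applied on dyadic ranges of $|J|$, shows that for $\epsilon>0$
\begin{equation*}
\Pb\Big(\max_J\frac1{|J|}\Big|\sum_{i\in J}\xi_i\Big|>\epsilon|\theta|\Big)\leq\frac{CL^4}{\epsilon^2\rho}
\end{equation*}
on our event. By the maximal ergodic inequality for $\|U_i\|_\Gamma^2$, the averages of $v_i^TS^{-1}v_i$ over these intervals are uniformly $O_P(1/n)=o_P(|\theta|)$. So for large $\rho$ and $n$, with probability close to one, all averages of $q_i-c_i^2\tr S^{-1}$ over these intervals are at most $2\epsilon|\theta|$ in absolute value. The intervals include $(m,k^\star]$ and $(k^\star,n]$, because $n|d_n|\to\infty$.

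Let $\lambda:=(k^\star-m)/(n-m)$, which has a limit in $(0,1)$, and let $\Lambda(k):=\theta^{-1}\sum_{i=m+1}^k(\bar q-q_i)$. For $|k-k^\star|\geq\rho/(nd_n^2)$, we obtain
\begin{gather*}
\Lambda(k^\star)-\Lambda(k)\geq|k-k^\star|\big(\min\{\lambda,1-\lambda\}-4\epsilon\big),\\
\Lambda(k^\star)\geq(n-m)\big(\lambda(1-\lambda)-4\epsilon\big),\qquad\Lambda(k)\geq-6\epsilon(n-m).
\end{gather*}
For small $\epsilon$, this implies $|\Lambda(k)|<\Lambda(k^\star)$. So no such $k$ is a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}] We may assume $d\neq0$. Let $(f_j)$ be an orthonormal basis of $H$ and let $\epsilon>0$. Draw independent standard normal vectors $a_j\in\mathbb R^n$, $j>n$. Given these, let $\Gamma$ be the covariance operator of
\begin{equation*}
\sum_{j\leq n}\eta_jf_j+\sum_{j>n}\big(2^{-j}(\eta_1,\ldots,\eta_n)a_j+\epsilon4^{-j}\eta_j\big)f_j,
\end{equation*}
where the $\eta_j$ are independent and standard normal. Almost surely, $\Gamma$ is injective and of trace class. The infimum in the theorem is at most the total variation distance between the two mixtures over $\Gamma$.

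The first $n$ coordinates of the $n$ curves form an almost surely invertible matrix $X$. Let $F$ be the diagonal matrix of the scale factors $1$ and $1+d$. Under the mixture and given $X$, the vectors $(\langle X_i,f_j\rangle_H)_{i\leq n}$, $j>n$, are independent with laws
\begin{equation*}
N\big(0,\,4^{-j}(XX^T+\epsilon^24^{-j}F^2)\big).
\end{equation*}
For fixed $X$, the Kullback-Leibler divergence of their joint law from its version with $\epsilon=0$ is $O(\epsilon^4)$, and this version does not depend on $F$. By dominated convergence, the upper limit of the total variation distance as $\epsilon\to0$ is at most the distance between the two laws of $X$. These differ in $n(k'-k)$ independent entries. Each contributes the divergence $d+d^2/2-\log(1+d)\leq3d^2/2$, and Pinsker's inequality completes the proof.
\end{proof}

\end{document}
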